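\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{An Elementary Convergence Proof for Zero-Order Learning of Generalized Nash Equilibria in Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider the zero-order method of Tatarenko and Wey Hacker for possibly non-monotone games with quadratic costs and individual linear equality constraints. Their main theorem states that the iterates converge almost surely to a generalized Nash equilibrium (GNE) and that the expected gap is $O(1/t)$. We give a short, self-contained proof based on a single expansion of a squared distance. It needs no martingale convergence theorem, no Robbins--Siegmund theorem, no Chung's lemma, and no decomposition of the iterates. It also avoids two steps of the original argument that can fail when solutions are not unique, and it shows that the iterates themselves converge in mean square at rate $O(1/t)$.
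\end{abstract}

\section{Introduction}\label{sec:intro}
In a generalized Nash equilibrium (GNE) problem, the actions of the opponents determine both the cost of a player and the set she may choose from~\cite{FK}. Such problems often have a continuum of solutions. The analysis of a learning procedure then has two tasks: to show that the iterates approach the solution set, and to show that they settle at one point of it.

The recent work~\cite{TW} treats games with quadratic costs and individual linear equality constraints, without any monotonicity. There the players run stochastic gradient descent on the squared residual $F$ of the Karush--Kuhn--Tucker (KKT) system, and estimate $\nabla F$ from four queries of their costs and constraint residuals. Theorem~1 in~\cite{TW} asserts almost sure convergence to a GNE and an $O(1/t)$ rate for the expectation of $F$. Its proof expands the estimator term by term, applies the Robbins--Siegmund theorem~\cite{RS} and Chung's lemma to $F$, and splits the error along the range and the kernel of the Hessian. The first component requires the Robbins--Siegmund theorem again, and the second a martingale convergence theorem. The proof also uses coercivity of $F$ and a bound on the noise in terms of $F$. Both can fail under the stated assumptions (see Section~\ref{sec:example}).

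We know of no other proof written for this algorithm, but general tools can be applied once the estimator is understood. Its noise obeys the Blum--Gladyshev growth condition, whose history is described in~\cite{AMW}. Under this condition, square-summable step sizes keep the second moments bounded, see~\cite[Proposition~3.2]{VAF}. The paper~\cite{Grimmer} derives $O(1/t)$ rates under quadratic growth. For convergence to a single point, the standard tool is stochastic quasi-Fej\'er monotonicity~\cite[Proposition~2.3]{CP}. It applies the Robbins--Siegmund theorem at every solution, removes the exceptional events by means of a countable dense set, and then examines cluster points. The work~\cite{PP} develops a quantitative theory of such processes, and~\cite{DK} treats non-convex objectives through {\L}ojasiewicz inequalities. These approaches to almost sure convergence all rest on martingale theory.

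Our observation is that this theory is not needed here. Elementary estimates of expectations give a mean-square limit of the iterates, at a distance of order $t^{-1/2}$ from the $t$-th iterate. One step has length of order $t^{-1}$. The squared distance to the limit therefore changes by $O(t^{-3/2})$ per step on average. These changes are summable, which gives almost sure convergence.

The paper contributes the following:
\begin{itemize}
\item We obtain the required properties of the estimator by viewing it as a difference quotient of a random quadratic function. No second moment has to be computed;
\item We prove Theorem~1 of~\cite{TW} in full, including the case of non-unique solutions, from one identity. The limit arguments use only completeness of $L^2$ and Fatou's lemma;
\item With no additional work, the proof gives bounds at every $t\ge2$ and a mean-square rate for the iterates.
\end{itemize}
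The gap function, the algorithm, and the convergence statement are due to~\cite{TW}. The classical ideas behind the individual steps are credited in Remark~\ref{rem:credit}.

\subsection{Notations}
We write $[n]=\{1,\ldots,n\}$. Square brackets stack column vectors, and superscripts label the players' blocks, as in $x=[x^1,\ldots,x^n]$. The blocks other than $x^i$ form $x^{-i}$. Vectors carry the Euclidean norm and matrices the operator norm. The least nonzero singular value of a matrix $G$ is $\sigma^+_{\min}(G)$. A function is called quadratic if it is a polynomial of degree at most two. The space of square-integrable random vectors is $L^2$.

\section{The GNE Problem and Its Gap Function}
In the game $\Gamma$, each player $i\in[n]$ selects $x^i\in\R^d$ and has a cost $J_i$ and a feasible set $C_i(x^{-i})$. The two assumptions below are those of~\cite{TW}.

\begin{assumption}\label{as:game}
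For each $i\in[n]$, the cost $J_i:\R^{nd}\to\R$ is quadratic in $x$ and convex in $x^i$. Moreover, $C_i(x^{-i})=\{x^i: A_ix=b_i\}$, where $A_i\in\R^{m_i\times nd}$ and $b_i\in\R^{m_i}$.
\end{assumption}

\begin{definition}
A joint action $x$ is a GNE of $\Gamma$ if, for every $i\in[n]$, the action $x^i$ belongs to $C_i(x^{-i})$ and minimizes $J_i(\cdot,x^{-i})$ over this set.
\end{definition}

\begin{assumption}\label{as:exist}
At least one GNE of $\Gamma$ exists.
\end{assumption}

Player $i$ also holds a multiplier $\lambda^i\in\R^{m_i}$. Let $m=\sum_i m_i$ and $z=[x,\lambda]\in\R^{nd+m}$, and define
\begin{gather*}
L_i(z)=J_i(x)+\langle\lambda^i,A_ix-b_i\rangle,\\
h_i(z)=\|\nabla_{x^i}L_i(z)\|^2,\qquad c_i(x)=\|A_ix-b_i\|^2.
\end{gather*}
Stack the affine maps $\nabla_{x^i}L_i(z)$ and $A_ix-b_i$, $i\in[n]$, into one vector $Gz+e$. The \emph{gap function} is
\begin{equation}\label{eq:F}
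F(z)=\sum_{i=1}^n\big(h_i(z)+c_i(x)\big)=\|Gz+e\|^2.
\end{equation}
We set $Z=\{z:F(z)=0\}$ and\footnote{If $G=0$, then $F\equiv0$ under our assumptions, and everything below holds with an arbitrary $\mu_F>0$.} $\mu_F=2(\sigma^+_{\min}(G))^2$. The following facts are standard.

\begin{prop}\label{prop:gap}
Let Assumptions~\ref{as:game} and~\ref{as:exist} hold. Then $x$ is a GNE if and only if $[x,\lambda]\in Z$ for some $\lambda$. In particular, $Z$ is a nonempty affine subspace. If $\Pi$ is the orthogonal projection onto $Z$, then for all $z$ and all $y\in Z$,
\begin{gather}
\langle\nabla F(z),z-y\rangle=2F(z),\label{eq:euler}\\
\tfrac{\mu_F}{2}\|z-\Pi z\|^2\le F(z)\le\|G\|^2\|z-\Pi z\|^2.\label{eq:growth}
\end{gather}
\end{prop}
\begin{proof}
A feasible point minimizes a differentiable convex function under linear equations exactly when the gradient lies in the row space of these equations. For player $i$, this says that $A_ix=b_i$ and $\nabla_{x^i}L_i=0$ for some $\lambda^i$, which is the first claim. For $y\in Z$ we have $F(z)=\|G(z-y)\|^2$, and~\eqref{eq:euler} follows. Taking $y=\Pi z$ gives~\eqref{eq:growth}, because $z-\Pi z$ is orthogonal to $\ker G$.
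\end{proof}

We fix one point $z^*\in Z$ for the rest of the paper.

\section{Analysis of the Zero-order Method}
At a query point, player $i$ sees only $J_i(x)$ and $A_ix-b_i$, from which she can compute $L_i$ and $c_i$. An aggregator adds up scalars sent by the players and returns the sums.

\subsection{The Gradient Estimator}
We recall the estimator of~\cite{TW} at a point $z=[x,\lambda]$. Fix $\sigma,\delta>0$. Let $\xi=[\xi_x,\xi_\lambda]\sim\mathcal N(0,I_{nd+m})$ and $\eta\sim\mathcal N(0,I_{nd})$ be independent, and put $\bar\eta=[\eta,0]\in\R^{nd+m}$. Player $i$ forms
\begin{align}
\Delta_1^{(i)}&=\frac{L_i(z+\sigma\bar\eta)-L_i(z-\sigma\bar\eta)}{2\sigma},\notag\\
\Delta_2^{(i)}&=\frac{L_i(z+\delta\xi+\sigma\bar\eta)-L_i(z+\delta\xi-\sigma\bar\eta)}{2\sigma},\notag\\
\Delta_3^{(i)}&=\frac{c_i(x+\sigma\eta)-c_i(x-\sigma\eta)}{2\sigma},\notag\\
s_i&=\frac{\|\eta^i\|^2-d}{2}\cdot\frac{(\Delta_2^{(i)})^2-(\Delta_1^{(i)})^2}{\delta}.\label{eq:s}
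\end{align}
In the notation of~\cite{TW}, $s_i=\frac12(S_2^{(i)}-dS_1^{(i)})$. With the sums $S=\sum_js_j$ and $D=\sum_j\Delta_3^{(j)}$, the estimator $\zeta=[\zeta_x,\zeta_\lambda]$ has the blocks
\begin{equation}\label{eq:zeta}
\zeta_{x^i}=S\,\xi_x^i+D\,\eta^i,\qquad\zeta_{\lambda^i}=s_i\,\xi_\lambda^i.
\end{equation}

\begin{lem}\label{lem:est}
There is a constant $K$ such that, for all $z$,
\begin{equation}\label{eq:est}
\E\zeta=\nabla F(z),\qquad\E\|\zeta\|^2\le K\big(1+\|z-z^*\|^2\big).
\end{equation}
\end{lem}
\begin{proof}
Central differences are exact for quadratic functions. Hence $\Delta_3^{(i)}=\langle\nabla c_i(x),\eta\rangle$ and
\begin{equation}\label{eq:quot}
s_i=\frac{\hat h_i(z+\delta\xi)-\hat h_i(z)}{\delta},
\end{equation}
where $\hat h_i$ is the random quadratic function
\[
\hat h_i(z)=\tfrac12\big(\|\eta^i\|^2-d\big)\langle\nabla_xL_i(z),\eta\rangle^2.
\]
For scalar coordinates of $\eta$, the mean $\E\{\frac12(\eta_p^2-1)\eta_k\eta_l\}$ is $1$ if $k=l=p$ and $0$ otherwise. Summing over the coordinates $p$ of the block $\eta^i$ gives $\E\hat h_i=h_i$. As $h_i$ is quadratic,
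\[
\E\{s_i\mid\xi\}=\langle\nabla h_i(z),\xi\rangle+\tfrac\delta2\,\xi^\top(\nabla^2h_i)\,\xi.
\]
Odd moments of $\xi$ vanish, so $\E\{s_i\xi\}=\nabla h_i(z)$. Likewise, $\E\{\Delta_3^{(i)}\eta\}=\nabla c_i(x)$. Since $h_i$ is the only term of~\eqref{eq:F} that depends on $\lambda^i$, the definition~\eqref{eq:zeta} yields $\E\zeta=\nabla F(z)$.

The quadratic terms in $z$ cancel in~\eqref{eq:quot}, so $s_i$ is affine in $z$, as is $\Delta_3^{(i)}$. Thus $\zeta=U(z-z^*)+v$, where the entries of $U$ and $v$ are polynomials in $(\xi,\eta)$ that do not depend on $z$. By the Cauchy--Schwarz inequality, the bound in~\eqref{eq:est} holds with $K=\E\{\|U\|^2+\|v\|^2\}<\infty$.
\end{proof}

\subsection{The Algorithm and Main Result}
Algorithm~\ref{alg:1} restates the procedure of~\cite{TW}. We label the starting point $z(1)$, since the first update is made at $t=1$.

\begin{algorithm}[H]\caption{Zero-order method of~\cite{TW}}\label{alg:1}
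{\bf Input:} a point $z(1)$, step sizes $\gamma_t>0$, and $\sigma,\delta>0$.

\noindent{\bf For} $t=1,2,\ldots$:
\begin{itemize}
\item Each player $i$ draws fresh standard Gaussian vectors $\xi_x^i,\xi_\lambda^i,\eta^i$ and evaluates~\eqref{eq:s} at $z=z(t)$.
\item The aggregator returns $S$ and $D$, and the players form their blocks of $\zeta(t)$ by~\eqref{eq:zeta}.
\item The players update $z(t+1)=z(t)-\gamma_t\zeta(t)$.
\end{itemize}
\end{algorithm}

The next theorem contains Theorem~1 of~\cite{TW}, which assumes $g>1/\mu_F$ and does not include the second estimate in~\eqref{eq:main}.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:game} and~\ref{as:exist}, run Algorithm~\ref{alg:1} from any point, with any $\sigma,\delta>0$ and with $\gamma_t=g/t$, where $g\ge1/\mu_F$. Then $z(t)$ converges almost surely to a random point $z_\infty=[x_\infty,\lambda_\infty]\in Z$. In particular, $x(t)$ converges almost surely to the GNE $x_\infty$. Moreover, there is a constant $B$ such that, for all $t\ge2$,
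\begin{equation}\label{eq:main}
\E F(z(t))\le\frac{\|G\|^2B}{t-1},\quad
\E\|z(t)-z_\infty\|^2\le\frac{6B}{t-1}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathcal F_t$ be generated by $z(1),\ldots,z(t)$. The vectors drawn at time $t$ are independent of $\mathcal F_t$, so Lemma~\ref{lem:est} applies conditionally on $\mathcal F_t$. By induction, $z(t)$ and $\zeta(t)$ lie in $L^2$. For any $y$,
\begin{multline}\label{eq:path}
\|z(t+1)-y\|^2=\|z(t)-y\|^2\\
-2\gamma_t\langle\zeta(t),z(t)-y\rangle+\gamma_t^2\|\zeta(t)\|^2.
\end{multline}
If $y\in L^2$ is $\mathcal F_t$-measurable and takes values in $Z$, then~\eqref{eq:est} and~\eqref{eq:euler} turn this into
\begin{multline}\label{eq:mean}
\E\|z(t+1)-y\|^2=\E\|z(t)-y\|^2\\
-4\gamma_t\E F(z(t))+\gamma_t^2\E\|\zeta(t)\|^2.
\end{multline}

\emph{Step 1: the size of an update.} Take $y=z^*$ and put $a_t=1+\E\|z(t)-z^*\|^2$. By~\eqref{eq:mean} and~\eqref{eq:est}, $a_{t+1}\le(1+K\gamma_t^2)a_t$. Since $\sum_t\gamma_t^2<\infty$, the sequence $a_t$ is bounded. With $B=g^2K\sup_ta_t$, we get
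\begin{equation}\label{eq:step}
\gamma_t^2\,\E\|\zeta(t)\|^2\le B/t^2.
\end{equation}

\emph{Step 2: the rate.} Take $y=\Pi z(t)$ and put $u_t=\E\|z(t)-\Pi z(t)\|^2$. The left side of~\eqref{eq:mean} is at least $u_{t+1}$, so~\eqref{eq:growth} and~\eqref{eq:step} give
\begin{equation}\label{eq:rec}
u_{t+1}\le\Big(1-\frac{2\mu_Fg}{t}\Big)u_t+\frac{B}{t^2}.
\end{equation}
As $\mu_Fg\ge1$, this implies $t^2u_{t+1}\le(t-1)^2u_t+B$ for all $t\ge1$, which telescopes to $u_{t+1}\le B/t$. By~\eqref{eq:growth}, the first estimate in~\eqref{eq:main} follows.

\emph{Step 3: the limit.} Let $\tau>t\ge2$. Keep $y=\Pi z(t)$ fixed and sum~\eqref{eq:mean} over the times $t,\ldots,\tau-1$:
\[
\E\|z(\tau)-\Pi z(t)\|^2\le u_t+\sum_{k\ge t}\frac{B}{k^2}\le\frac{2B}{t-1}.
\]
Consequently,
\[
\E\|z(\tau)-z(t)\|^2\le\frac{4B}{t-1}+2u_t\le\frac{6B}{t-1}.
\]
So $z(t)$ is a Cauchy sequence in $L^2$. Call its limit $z_\infty$. Letting $\tau\to\infty$ gives the second estimate in~\eqref{eq:main}. By~\eqref{eq:F}, $\E F(z_\infty)=\lim_t\E F(z(t))=0$, so $z_\infty\in Z$ almost surely.

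\emph{Step 4: almost sure convergence.} Take $y=z_\infty$ in the pathwise identity~\eqref{eq:path} and put $V_t=\|z(t)-z_\infty\|^2$. The Cauchy--Schwarz inequality, \eqref{eq:step}, and~\eqref{eq:main} give
\[
\E|V_{t+1}-V_t|\le\frac{2\sqrt{B\,\E V_t}}{t}+\frac{B}{t^2}=O(t^{-3/2}).
\]
Hence $\sum_t|V_{t+1}-V_t|$ has finite expectation, and $V_t$ converges almost surely. Since $\E V_t\to0$, Fatou's lemma shows that the limit is $0$. Finally, $x_\infty$ is a GNE by Proposition~\ref{prop:gap}.
\end{proof}

\begin{rem}\label{rem:credit}
Each ingredient has predecessors. Unbiasedness of $\zeta$ is stated in~\cite[Lemma~1]{TW}. The two averages in our proof of it are instances of Gaussian integration by parts, familiar from random gradient-free methods~\cite{NS}. Step~1 is the usual estimate under the Blum--Gladyshev condition~\cite{AMW,VAF}. Step~2 combines the recursion for the distance under quadratic growth~\cite{Grimmer} with weighted telescoping as in~\cite{LSB}. Step~3 is a mean-square form of the Cauchy argument for Fej\'er monotone sequences~\cite{BB}; see~\cite{PP} for stochastic results of this type. The principle in Step~4, that mean-square decay and increments of order $1/t$ force almost sure convergence, is known from strong laws for dependent variables~\cite{DEL,Lyons}. Using it here is what removes martingale theory from the proof.
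\end{rem}

\begin{rem}
Almost sure convergence and both $O(1/t)$ rates remain true for every $g>1/(2\mu_F)$. Indeed, let $\kappa=2\mu_Fg>1$, fix an integer $t_0\ge\kappa$, and set $N=\max\{t_0u_{t_0},B/(\kappa-1)\}$. If $t\ge t_0$ and $u_t\le N/t$, then~\eqref{eq:rec} gives
\[
u_{t+1}\le\frac Nt-\frac{\kappa N-B}{t^2}\le\frac Nt-\frac N{t^2}\le\frac N{t+1}.
\]
Thus $u_t=O(1/t)$, and Steps~3 and~4 apply with different constants.
\end{rem}

\section{An Example with Non-unique Equilibria}\label{sec:example}
The proof in~\cite{TW} uses that $F(z)\to\infty$ as $\|z\|\to\infty$ and, in its relations (26) and (27), that
\begin{equation}\label{eq:old}
\E\|\zeta\|^2\le M\big(F(z)+\delta^2\big)
\end{equation}
for some constant $M$. Both statements hold if $G$ is invertible, with $M$ depending on $\delta$. The following game shows that neither follows from Assumptions~\ref{as:game} and~\ref{as:exist}. It plays no role in the proof above.

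Let $n=2$, $d=1$, and $J_1=J_2=\frac12\|x\|^2$, and give both players the constraint $x^1+x^2=0$. Then
\[
F(z)=(x^1+\lambda^1)^2+(x^2+\lambda^2)^2+2(x^1+x^2)^2.
\]
This function vanishes at $z_a=[a,-a,-a,a]$ for every $a\in\R$, so it is not coercive. On the other hand, $\nabla_xL_1(z_a)=[0,-2a]$. Writing $\eta=[\alpha,\beta]$ and $w=\langle\xi_x,\eta\rangle+\xi_\lambda^1(\alpha+\beta)$, we find from~\eqref{eq:quot} that, at $z_a$,
\[
\zeta_{\lambda^1}=(\alpha^2-1)\Big(-2a\beta w+\frac\delta2w^2\Big)\xi_\lambda^1.
\]
The coefficient of $a$ is a nonzero polynomial in the Gaussian variables. Hence $\E\|\zeta\|^2\to\infty$ as $|a|\to\infty$, while $F(z_a)=0$. No constant $M$ makes~\eqref{eq:old} true for all $z$.

The reason is that the noise depends on the whole gradient $\nabla_xL_i$, whereas $F$ controls only its $i$-th block. A similar effect occurs for coordinate sampling in~\cite[Example~1.1]{AMW}. The bound in Lemma~\ref{lem:est} allows for this growth, and Theorem~\ref{th:main} covers the example.

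\section{Conclusion}
We proved the convergence theorem of~\cite{TW} by expanding the squared distance from the iterate to three points: a fixed solution, the nearest solution, and the mean-square limit. The first bounds the updates, the second gives the rate and the limit, and the third gives almost sure convergence. The estimator enters only through~\eqref{eq:est}, so the same proof applies to any other estimator of $\nabla F$ with these two properties.

\begin{thebibliography}{99}

\bibitem{AMW}
A.~Alacaoglu, Y.~Malitsky, and S.~J. Wright.
Towards weaker variance assumptions for stochastic optimization.
arXiv:2504.09951, 2025.

\bibitem{BB}
H.~H. Bauschke and J.~M. Borwein.
On projection algorithms for solving convex feasibility problems.
\emph{SIAM Review}, 38(3):367--426, 1996.

\bibitem{CP}
P.~L. Combettes and J.-C. Pesquet.
Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping.
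\emph{SIAM Journal on Optimization}, 25(2):1221--1248, 2015.

\bibitem{DEL}
H.~Davenport, P.~Erd\H{o}s, and W.~J. LeVeque.
On Weyl's criterion for uniform distribution.
\emph{Michigan Mathematical Journal}, 10:311--314, 1963.

\bibitem{DK}
S.~Dereich and S.~Kassing.
Convergence of stochastic gradient descent schemes for {\L}ojasiewicz-landscapes.
arXiv:2102.09385, 2021.

\bibitem{FK}
F.~Facchinei and C.~Kanzow.
Generalized Nash equilibrium problems.
\emph{4OR}, 5(3):173--210, 2007.

\bibitem{Grimmer}
B.~Grimmer.
Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity.
\emph{SIAM Journal on Optimization}, 29(2):1350--1365, 2019.

\bibitem{LSB}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach.
A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method.
arXiv:1212.2002, 2012.

\bibitem{Lyons}
R.~Lyons.
Strong laws of large numbers for weakly correlated random variables.
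\emph{Michigan Mathematical Journal}, 35(3):353--359, 1988.

\bibitem{NS}
Yu.~Nesterov and V.~Spokoiny.
Random gradient-free minimization of convex functions.
\emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.

\bibitem{PP}
N.~Pischke and T.~Powell.
Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces.
arXiv:2605.06129, 2026.

\bibitem{RS}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{TW}
T.~Tatarenko and L.~Wey Hacker.
Learning generalized Nash equilibria in non-monotone games with quadratic costs.
arXiv:2512.18330, 2025.

\bibitem{VAF}
K.~K.~T. Vaidyan, A.~Alacaoglu, and M.~P. Friedlander.
Last-iterate convergence of stochastic gradient methods for unbounded problems.
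arXiv:2611.07334, 2026.

\end{thebibliography}

\end{document}
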